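# Size and integrality gap of conic TSP relaxations without additional variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the subtour elimination inequalities of the traveling salesman problem on $n$ nodes can be approximated by linear, second-order cone and semidefinite constraints in the edge variables alone. We show that every such relaxation of size $k$ has integrality gap $\Omega(n/\log(kn))$ on metric instances, so any constant gap requires size $2^{\Omega(n)}$. Results of this kind were known for linear programs and for particular semidefinite programs. The bound is nearly attained: for $32\le\alpha\le n/\ln n$ we construct a semidefinite relaxation with gap at most $\alpha$ and size $2^{O((n/\alpha)\log\alpha)}$. We also show that large semidefinite blocks are indispensable. With linear constraints, second-order cone constraints of any dimension, and semidefinite constraints of order $o(n)$, even a finite gap requires $2^{\Omega(n)}$ constraints.

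## 1 Introduction

We consider relaxations of the symmetric traveling salesman problem (TSP) on $V=\{1,\dots,n\}$, $n\ge 8$, of the form

$$
\begin{array}{rl}
\text{minimize} & c^Tx,\\
\text{subject to} & x(\delta(i))=2,\quad i\in V,\qquad 0\le x\le 1,\\
& Ax\succeq_{\mathcal K} b .
\end{array}\tag{1}
$$

Here $x$ has one coordinate for each edge of the complete graph, there are no other variables, and $\delta(S)$ is the set of edges with exactly one end in $S$. The cone $\mathcal K$ is a product of factors of three kinds:

(i) a half-line, which gives a linear inequality and has size $1$;

(ii) a second-order cone, whose size is its dimension;

(iii) a semidefinite cone, whose size is the order of its matrices.

Let $\mathcal C$ be the feasible set of (1). We call $\mathcal C$ a *relaxation* if it contains the incidence vector of every tour. Its *size* is the sum of the sizes of the factors of $\mathcal K$. The data $A,b$ are arbitrary reals and do not depend on $c$.

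The *integrality gap* $\operatorname{gap}(\mathcal C)$ is the least $\alpha\le\infty$ such that the shortest tour has length at most $\alpha\, c^Tx$ for all $x\in\mathcal C$ and all metrics $c$, zero distances being allowed. We also put

$$
\kappa(\mathcal C)=\min\{x(\delta(S)) : x\in\mathcal C,\ \emptyset\ne S\subsetneq V\}.
$$

The subtour elimination inequalities hold on $\mathcal C$ exactly when $\kappa(\mathcal C)=2$.

**Example 1:** Cvetković, Čangalović and Kovačević-Vujčić [6] proposed the constraint

$$
\sum_{ij}x_{ij}(e_i-e_j)(e_i-e_j)^T\ \succeq\ \Big(2-2\cos\frac{2\pi}{n}\Big)\Big(I-\frac1n\mathbf 1\mathbf 1^T\Big), \tag{2}
$$

which has size $n$. Evaluating both sides at the indicator vector of $S$ gives
$$x(\delta(S))\ge \Big(2-2\cos\frac{2\pi}{n}\Big)\frac{|S|(n-|S|)}{n}.$$
The right-hand side is positive, but it is never more than $\pi^2/n$. ■

Çezik and Iyengar [5] showed that one Chvátal-Gomory rounding of (2) yields every subtour elimination inequality. They interpreted this to mean that a single semidefinite constraint represents the whole exponential family up to a small error. Their remark raises the question of this paper: *how small can the error be made, before any rounding, by a conic system of a given size, and which cones are needed?*

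Earlier results concern either linear systems or particular semidefinite ones. Kaibel and Weltge [13] proved that $2^{\Omega(n)}$ linear inequalities are needed just to separate the tours from the other 2-factors. Example 1 shows that this fails for semidefinite constraints. Goemans and Rendl [11] showed that (2) is implied by the subtour relaxation. Gutekunst and Williamson [12] proved a gap of $\Omega(n)$ for a relaxation of de Klerk, Pasechnik and Sotirov [8] that dominates (2), using its explicit spectral structure.

Two general methods give lower bounds for linear matrix inequalities, but neither answers the question. Counting facets (see [18]) applies to exact descriptions of polytopes. The counting argument of [17] tolerates small errors, but it does not apply to a prescribed set.

When additional variables are allowed, semidefinite lower bounds are known for the exact problem [14], and Pelleriti and Pokutta [16] have recently obtained size $2^{\Omega(n)}$ for gap $1.0088$. Such bounds cannot reach gap $3/2$, which the subtour relaxation achieves [20] with a compact extended formulation.

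We prove the following for relaxations of the form (1).

(i) Every relaxation of size $k$ has $\kappa=O(\log(kn)/n)$ and gap $\Omega(n/\log(kn))$ (Theorem 1).

(ii) For $32\le\alpha\le n/\ln n$, gap $\alpha$ is achieved with size $2^{O((n/\alpha)\log\alpha)}$ (Theorem 3).

(iii) If no semidefinite factor has order above $c_0n$, where $c_0>0$ is an absolute constant, then $2^{\Omega(n)}$ factors are needed to exclude the 2-factors that are not tours (Theorem 4). Second-order cones may have any dimension here.

Section 2 relates the gap to $\kappa$ and describes the 2-factors used in both lower bounds. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively. Section 6 records what remains open.

## 2 Cuts, gaps and layered 2-factors

In this section we collect two elementary tools. The first says that $\kappa$ determines the gap up to a factor of two.

**Lemma 1** *Every relaxation satisfies $2/\kappa(\mathcal C)\le\operatorname{gap}(\mathcal C)\le 4/\kappa(\mathcal C)$.*

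**Proof:** The incidence vector of $\delta(S)$ is a metric whose shortest tour has length $2$. This gives the first inequality.

Now let $c$ be a metric and $x\in\mathcal C$. Let $p(\theta)$ be the number of components of the graph formed by the edges of length at most $\theta$. If $p(\theta)\ge2$, the longer edges carry $x$-weight at least $\kappa p(\theta)/2$. Hence
$$c^Tx\ge\frac\kappa2\int_0^\infty(p(\theta)-1)\,d\theta .$$
The integral is the length of a minimum spanning tree, which is at least half the length of a shortest tour. ■

**Example 1 (contd):** Replace the right-hand side of (2) by $\frac4n(e_1-e_b)(e_1-e_b)^T$, once for each $b\ne1$. A tour splits into two paths from $1$ to $b$, with $\ell$ and $n-\ell$ edges. Since $1/\ell+1/(n-\ell)\ge4/n$, the Cauchy-Schwarz inequality shows that these constraints are valid. Indicator vectors give $\kappa\ge4/n$. Thus size $n(n-1)$ suffices for gap at most $n$. ■

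The second tool is a family of 2-factors. Let $m\ge3$ and $qm\le n$. Cover $V$ by $qm$ disjoint paths, indexed by $(j,i)\in\mathbf Z_m\times\{1,\dots,q\}$. A path may be a single node. Given permutations $\pi_1,\dots,\pi_m$ of $\{1,\dots,q\}$, join the last node of path $(j-1,i)$ to the first node of path $(j,\pi_j(i))$ for all $i,j$. We call the result a *layered 2-factor*.

Its cycles correspond to the cycles of $\pi_m\cdots\pi_1$, and its incidence vector is an affine function of the $m$ permutation matrices. The case $q=2$ is the construction of Kaibel and Weltge [13].

## 3 A lower bound on the gap

In this section we prove the main lower bound.

**Theorem 1** *Every relaxation $\mathcal C$ of the form (1) with size $k\ge 1$ satisfies*
$$
\kappa(\mathcal C)\le\frac{9000\ln(kn)}{n},\qquad \operatorname{gap}(\mathcal C)\ge\frac{n}{4500\ln(kn)} .
$$

Let $\Omega=\{-1,1\}^m$. Call $z\in\Omega$ *even* if $\prod_jz_j=1$, and *odd* otherwise. For any vector $z$, let $z^j$ be $z$ with its $j$-th coordinate negated. For matrices, $\|\cdot\|$ is the operator norm. Theorem 1 reduces to the following statement.

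**Theorem 2** *Let $m\ge4$ and $H(z)=\sum_{j=1}^mz_jH_j$, where the $H_j$ are real symmetric matrices of order $k$. Suppose $\|H(z)\|\le1$ for every odd $z$. Then some even $z$ satisfies*
$$
\lambda_{\max}(H(z))\le1+\frac{3000\ln(km)}{m^2}.
$$

**Proof of Theorem 1:** Write each second-order cone constraint as an arrow matrix and place all blocks on a diagonal. The conic constraint becomes one linear matrix inequality of order $k$.

Take $q=2$ and $m=2\lfloor n/4\rfloor\ge n/3$. Let $\pi_j$ be the identity if $z_j=1$ and the transposition if $z_j=-1$. The layered 2-factor $x(z)$ is affine in $z$, and it is a tour exactly when $z$ is odd. For $z\in[-1,1]^m$, the point $x(z)$ lies in $\mathcal C$ if and only if
$$M(z)=M_0+\sum_jz_jM_j\succeq0,$$
for suitable symmetric matrices $M_j$ of order $k$.

Since $m$ is even, $-z$ is odd whenever $z$ is. Thus $-M_0\preceq\sum_jz_jM_j\preceq M_0$ for odd $z$. The odd points span $\mathbf R^m$, so every $M_j$ vanishes on the kernel of $M_0$. Restrict to the range of $M_0$ and set $H_j=-M_0^{-1/2}M_jM_0^{-1/2}$. (If $M_0=0$, take $H_j=0$.) Then $M(z)\succeq0$ is equivalent to $H(z)\preceq I$, and $\|H(z)\|\le1$ for odd $z$.

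Let $\epsilon=3000\ln(km)/m^2$. Theorem 2 gives an even $z$ such that $\bar x=x(z/(1+\epsilon))$ lies in $\mathcal C$. Let $S$ be the node set of one of the two cycles of $x(z)$. The weight of $\delta(S)$ is $0$ at $x(z)$ and $m$ at $x(0)$. Therefore $\bar x(\delta(S))\le m\epsilon\le9000\ln(kn)/n$, and Lemma 1 completes the proof. ■

To prove Theorem 2, we combine top eigenvectors at even points into test vectors at odd points. The Rayleigh quotient will drop by only $O(\log(km)/m^2)$.

### 3.1 A set of even points

The identity $\sum_jz^j=(m-2)z$ shows that

$$
\|H(z)\|\le2,\qquad z\in\Omega. \tag{3}
$$

For even $z$ put $\gamma(z)=\lambda_{\max}(H(z))-1$, and let $\gamma_0$ be the minimum of $\gamma$. We may assume $\gamma_0>0$, so that $\gamma$ takes values in $(0,1]$. We first find a large set on which $\gamma$ is almost constant and near which it is not much larger. Let $d$ denote Hamming distance.

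**Lemma 2** *There are a nonempty set $X$ of even points and a number $s>0$ such that, with $w=\ln(k2^m/|X|)$,*

*(i) $s-m^{-4}\le\gamma(z)\le s$ for all $z\in X$;*

*(ii) $\gamma(z')\le s\,(1+d(z,z')/8)$ for all $z\in X$ and all even $z'$;*

*(iii) $\gamma_0\,w\le8s\ln(km)$.*

**Proof:** For each even $z$, let $z^*$ be an even point $z'$ that maximizes $\gamma(z')/(8+d(z,z'))$. Comparison with $z'=z$ gives
$$\gamma(z^*)\ge\gamma_0\,(8+d(z,z^*))/8 .$$
Comparison with an arbitrary even $z'$, followed by the triangle inequality, gives
$$\gamma(z')\le\gamma(z^*)(1+d(z^*,z')/8).$$

Cut $(0,1]$ into $m^4$ equal intervals. Classify the even points $z$ by $D=d(z,z^*)$ and by the interval containing $\gamma(z^*)$. Some class has at least $2^{m-1}/((m+1)m^4)$ members. Let $X$ be its image under $z\mapsto z^*$, and let $s=\max_X\gamma$. Then (i) and (ii) hold.

Each point of $X$ has at most $m^D$ preimages in the class, so $2^m/|X|\le m^{8+D}$. Hence $w\le(8+D)\ln(km)$. Since $\gamma_0(8+D)\le8s$, part (iii) follows. ■

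Note that $w\ge\ln2$. By (iii), it remains to prove

$$
s\le328\,w/m^2. \tag{4}
$$

### 3.2 Operators defined by nested subspaces

For $z\in X$, choose a unit eigenvector $v_z$ of $H(z)$ with eigenvalue $1+\gamma(z)$. Let $\mathcal E$ be the space of maps $X\to\mathbf R^k$, with inner product
$$\langle f,f'\rangle=\frac1{|X|}\sum_{z\in X}f(z)^Tf'(z).$$
The map $\Psi(z)=v_z$ is a unit vector of $\mathcal E$. Operators on $\mathbf R^X$ act on $\mathcal E$ one coordinate at a time.

For $\sigma\in\Omega$ let $\chi_\sigma(z)=\prod_{j:\sigma_j=-1}z_j$. For $y\in\mathbf R^m$ and $\theta\in\mathbf R$ define

$$
\mathcal U_y(\theta)=\operatorname{span}\big\{z\mapsto\chi_\sigma(z)\,u^Tv_z\ :\ u\in\mathbf R^k,\ \sigma\in\Omega,\ y^T\sigma\ge\theta\big\}\subseteq\mathbf R^X .
$$

These subspaces decrease with $\theta$ and equal $\{0\}$ for $\theta>\|y\|_1$. They equal $\mathbf R^X$ for $\theta\le-\|y\|_1$, because the $\chi_\sigma$ span all functions and no $v_z$ is zero. Let $P_y(\theta)$ be the orthogonal projection onto $\mathcal U_y(\theta)$, and set

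$$
L_y=-RI+\int_{-R}^{R}P_y(\theta)\,d\theta \tag{5}
$$

for any $R\ge\|y\|_1$. Thus $L_y$ is the symmetric operator whose eigenvectors with eigenvalue at least $\theta$ span $\mathcal U_y(\theta)$.

For Gaussian $y$, the operator $L_y$ plays the role of the maximum of a Gaussian process over $e^w$ points. Scalar maxima of this kind appear in Mendel's proof of the Johnson-Lindenstrauss extension theorem [15]. Their use to save a logarithm is inspired by Arora, Rao and Vazirani [1].

**Lemma 3** *Let $y,y'\in\mathbf R^m$, and let $g$ be a standard Gaussian vector in $\mathbf R^m$. Then*

*(i) $\|L_y\|\le\|y\|_1$ and $\|L_y-L_{y'}\|\le\|y-y'\|_1$;*

*(ii) $\langle\Psi,L_y\Psi\rangle\ge\sum_jy_j$;*

*(iii) $\mathbf E\langle\Psi,L_g\Psi\rangle\le\sqrt{2wm}$.*

**Proof:** The first bound in (i) follows from (5). Put $\eta=\|y-y'\|_1$. Then $\mathcal U_y(\theta)\subseteq\mathcal U_{y'}(\theta-\eta)$, so $P_y(\theta)\preceq P_{y'}(\theta-\eta)$. Integrating gives $L_y\preceq L_{y'}+\eta I$, and the roles of $y$ and $y'$ can be exchanged.

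For (ii), the choice $\sigma=\mathbf 1$ shows that every coordinate of $\Psi$ lies in $\mathcal U_y(\sum_jy_j)$.

For (iii), let $\tau\in\Omega$ and let $y\tau$ be the coordinatewise product. Multiplication by $\chi_\tau$ is an orthogonal map carrying $\mathcal U_y(\theta)$ to $\mathcal U_{y\tau}(\theta)$. Hence $L_{y\tau}=\chi_\tau L_y\chi_\tau$. Averaging over $\tau$ removes the off-diagonal entries, so
$$
\mathbf E_\tau\langle\Psi,L_{y\tau}\Psi\rangle=\frac{\operatorname{Tr}L_y}{|X|}.
$$
The multiplicity of an eigenvalue $\theta$ of $L_y$ is at most $k\,|\{\sigma:y^T\sigma=\theta\}|$. For $\beta>0$, Jensen's inequality therefore gives
$$
\exp\Big(\beta\frac{\operatorname{Tr}L_y}{|X|}\Big)\le\frac{\operatorname{Tr}e^{\beta L_y}}{|X|}\le\frac{k}{|X|}\sum_{\sigma\in\Omega}e^{\beta y^T\sigma}\le\exp\Big(w+\frac{\beta^2\|y\|_2^2}{2}\Big).
$$
Optimizing $\beta$ yields $\operatorname{Tr}L_y/|X|\le\sqrt{2w}\,\|y\|_2$. Finally, $g\tau$ has the same law as $g$, and $\mathbf E\|g\|_2\le\sqrt m$. ■

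Let $h_\nu$, $\nu\in\mathbf Z_+^m$, be the orthonormal Hermite polynomials, and write $|\nu|=\sum_j\nu_j$.

**Lemma 4** *There is an $a>0$ with $a^2\le8w/m$ such that the Hermite expansion $\varphi(g)=\sum_\nu h_\nu(g)\varphi_\nu$ of the $\mathcal E$-valued function $\varphi(g)=L_{a\mathbf 1+g}\Psi$ satisfies*

$$
\sum_{|\nu|=1}\|\varphi_\nu\|^2\ge\frac m4,\qquad\sum_\nu|\nu|\,\|\varphi_\nu\|^2\le m. \tag{6}
$$

**Proof:** Let $F(a)=\mathbf E\langle\Psi,L_{a\mathbf 1+g}\Psi\rangle$ and $a_0=\sqrt{8w/m}$. By Lemma 3, $F(a_0)\ge a_0m$ and $F(0)\le a_0m/2$. Differentiating the shifted Gaussian density gives
$$
F'(a)=\sum_j\mathbf E\big[g_j\langle\Psi,L_{a\mathbf 1+g}\Psi\rangle\big]=\sum_{|\nu|=1}\langle\Psi,\varphi_\nu\rangle .
$$
By the mean value theorem, $F'(a)\ge m/2$ for some $a\in(0,a_0)$. The Cauchy-Schwarz inequality now gives the first part of (6).

By Lemma 3(i), $\varphi$ is Lipschitz and $\|\partial_j\varphi\|\le1$ almost everywhere. Hence $\sum_\nu|\nu|\|\varphi_\nu\|^2=\sum_j\mathbf E\|\partial_j\varphi\|^2\le m$. ■

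### 3.3 Proof of Theorem 2

Fix $a$ and $\varphi$ as in Lemma 4. Consider the Hilbert space of $\mathcal E$-valued functions of $g$ that are square integrable for the Gaussian measure. Write its elements as $f(g,z)$, and regard $\Psi$ as constant in $g$. Define

$$
(\mathbf Hf)(g,z)=\sum_{j=1}^mz_jH_jf(g^j,z),\qquad(\mathbf Lf)(g)=L_{a\mathbf 1+g}f(g),\qquad\mathbf B=(1+s)I-\mathbf H .
$$

Thus $\varphi=\mathbf L\Psi$. We estimate $\langle\varphi,\mathbf B\varphi\rangle$ from both sides.

*Lower estimate.* We have $h_\nu(g^j)=(-1)^{\nu_j}h_\nu(g)$. Hence $\mathbf H$ acts on the $\nu$-th Hermite coefficient at $z\in X$ as the matrix $H(z')$, where $z'_j=(-1)^{\nu_j}z_j$.

If $|\nu|$ is odd, then $z'$ is odd and $(1+s)I-H(z')\succeq sI$. If $|\nu|$ is even, then $z'$ is even and $d(z,z')\le|\nu|$, so Lemma 2(ii) gives $(1+s)I-H(z')\succeq-(s|\nu|/8)I$. By (6),

$$
\langle\varphi,\mathbf B\varphi\rangle\ge\frac{sm}4-\frac{sm}8=\frac{sm}8. \tag{7}
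$$

*Upper estimate.* Condition on $|g_1|,\dots,|g_m|$. Then $g$ is uniform on $2^m$ points, and $\mathbf H,\mathbf L$ restrict to symmetric operators on the corresponding finite-dimensional space. We work in that space.

The maps $f(g,z)\mapsto z_jf(g^j,z)$ are commuting symmetric involutions. On each of their joint eigenspaces, $\mathbf H$ acts as some $H(z')$ with $z'\in\Omega$. Hence $\|\mathbf H\|\le2$ by (3).

Suppose that $f$ lies in the span of the eigenvectors of $\mathbf L$ with eigenvalue at least $\theta$. This means that, for every $g$, each coordinate of $f(g)$ lies in $\mathcal U_{a\mathbf 1+g}(\theta)$. Now $z_j\chi_\sigma=\chi_{\sigma^j}$, and
$$
(a\mathbf 1+g)^T\sigma^j\ \ge\ (a\mathbf 1+g^j)^T\sigma-2a .
$$
Therefore each coordinate of $(\mathbf Hf)(g)$ lies in $\mathcal U_{a\mathbf 1+g}(\theta-2a)$. Since $\mathbf H$ is symmetric, it has no nonzero block between eigenspaces of $\mathbf L$ whose eigenvalues differ by more than $2a$.

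It follows that
$$p(t)=\langle\Psi,e^{it\mathbf L}\mathbf He^{-it\mathbf L}\Psi\rangle$$
is a finite exponential sum with frequencies in $[-2a,2a]$, and $|p|\le2$ on $\mathbf R$. Bernstein's inequality [4, Ch. 11] states that any exponential sum with such frequencies satisfies $\sup|p'|\le2a\sup|p|$. Applying it twice gives $|p''(0)|\le8a^2$. On the other hand,
$$
p''(0)=\langle\Psi,(\mathbf L^2\mathbf B-2\mathbf L\mathbf B\mathbf L+\mathbf B\mathbf L^2)\Psi\rangle .
$$
Lemma 2(i) gives $\|\mathbf B\Psi\|\le m^{-4}$, and Lemma 3(i) gives $\|\mathbf L\|\le ma+\|g\|_1$. Hence
$$
\langle\mathbf L\Psi,\mathbf B\mathbf L\Psi\rangle\le4a^2+m^{-4}(ma+\|g\|_1)^2 .
$$
Now remove the conditioning. Using $a^2\le8w/m$, $m\ge4$ and $w\ge\ln2$, we obtain

$$
\langle\varphi,\mathbf B\varphi\rangle\le4a^2+\frac{2(a^2+1)}{m^2}\le\frac{41w}m. \tag{8}
$$

Inequalities (7) and (8) give (4). By Lemma 2(iii), $\gamma_0\le2624\ln(km)/m^2$. ■

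The next example shows that Theorem 2 is sharp up to its constant. The idea of listing the parities of blocks comes from the protocol for parity in [7].

**Example 2:** Let $m=r\ell$, with $\ell\ge4$ even and $r\ge\ln m$. Take $r$ cycles of length $\ell$ that share one node $o$, and give their edges the signs $z_1,\dots,z_m$. For each even $\tau\in\{-1,1\}^r$, multiply one edge of the $i$-th cycle by $\tau_i$, for every $i$, and form the degree-normalized signed adjacency matrix. Let $H(z)$ be the direct sum over $\tau$. Its order is at most $2^rm$.

If $z$ is even, some $\tau$ gives every cycle sign product $1$, so $\lambda_{\max}(H(z))=1$.

If $z$ is odd, every $\tau$ leaves a cycle with sign product $-1$. For a function $f$ on the nodes, let $Q_i$ be the sum of $(f_u-\text{sign}(uv)f_v)^2$ over the edges of cycle $i$, and let $Q=\sum_iQ_i$. Then $Q\ge4f_o^2/\ell$, and $f_u^2\le2f_o^2+2\ell Q_i$ for $u$ on cycle $i$. Hence $\sum_u\deg(u)f_u^2\le5m\ell Q$. The graph is bipartite, so $\|H(z)\|\le1-r/(5m^2)$.

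After rescaling, the hypothesis of Theorem 2 holds, and every even point has $\lambda_{\max}\ge1+r/(5m^2)$. ■

## 4 Semidefinite relaxations with small gap

In this section we construct relaxations that nearly meet Theorem 1. The rows of the matrix in Example 1 are indexed by nodes. Ours are indexed by small sets of nodes.

Fix $0<\rho\le1/2$ and a node $b\ne1$, and let $W=V\setminus\{1,b\}$. For $J\subseteq W$ put $\mu(J)=\rho^{|J|}(1-\rho)^{|W\setminus J|}$. For an edge $e\ne\{1,b\}$, let $J^e=J\,\triangle\,(e\cap W)$. Let $\epsilon_e=-1$ if $b\in e$, and $\epsilon_e=1$ otherwise. For $f:2^W\to\mathbf R$ define

$$
q_0(f)=\sum_J\mu(J)f(J)^2,\qquad q_e(f)=\sum_{\{J,J^e\}}\min\{\mu(J),\mu(J^e)\}\big(f(J)-\epsilon_ef(J^e)\big)^2 ,
$$

where the second sum is over unordered pairs. Put $q_{\{1,b\}}=0$. For every other edge, the weights in $q_e$ add up to $\rho$.

Along a path, these forms are comparable to the Dirichlet form of the Glauber dynamics of an Ising chain [10]. The next proof is Dobrushin's contraction argument [9] for that chain.

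**Lemma 5** *If $P$ is a path from $1$ to $b$ with at least two edges, then $\sum_{e\in P}q_e(f)\ge2\rho^2q_0(f)$ for all $f$.*

**Proof:** Let $P$ have edges $e_1,\dots,e_\ell$ and interior nodes $u_1,\dots,u_{\ell-1}$, in order. By conditioning on the rest of $J$, we may assume $W=\{u_1,\dots,u_{\ell-1}\}$. For $\sigma\in\{-1,1\}^\ell$ define
$$
J(\sigma)=\{u_i:\sigma_i\ne\sigma_{i+1}\},\qquad\pi(\sigma)=\tfrac12\mu(J(\sigma)),\qquad F(\sigma)=\sigma_\ell f(J(\sigma)).
$$
Then $\pi$ is a probability measure, $\mathbf E_\pi F=0$ and $\mathbf E_\pi F^2=q_0(f)$.

Let $E_i$ be conditional expectation given all coordinates other than $\sigma_i$. Negating $\sigma_i$ replaces $J$ by $J^{e_i}$, and each pair $\{J,J^{e_i}\}$ arises from two pairs $\{\sigma,\sigma^i\}$. Hence
$$
\langle F,(I-E_i)F\rangle_\pi=\sum_{\{\sigma,\sigma^i\}}\frac{\pi(\sigma)\pi(\sigma^i)}{\pi(\sigma)+\pi(\sigma^i)}\big(F(\sigma)-F(\sigma^i)\big)^2\le q_{e_i}(f).
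$$
It therefore suffices to show that every nonconstant eigenfunction $G$ of the self-adjoint operator $\sum_i(I-E_i)$ has eigenvalue $\lambda\ge2\rho^2$.

For $j\ne i$, let $c_{ij}$ be the largest change in the conditional probability of $\sigma_i=1$ caused by negating $\sigma_j$. It vanishes unless $|i-j|=1$. For $i\in\{1,\ell\}$, the one remaining value is $1-2\rho$. For other $i$, both remaining values equal $\frac12-\rho^2/(\rho^2+(1-\rho)^2)$. In all cases $\sum_jc_{ij}\le1-2\rho^2$.

Let $\Delta_jG=\max_\sigma|G(\sigma)-G(\sigma^j)|$. Then $\Delta_i(E_iG)=0$, and $\Delta_j(E_iG)\le\Delta_jG+c_{ij}\Delta_iG$ for $j\ne i$. Since $(\ell-\lambda)G=\sum_iE_iG$, summing over $i$ and $j$ gives
$$
(\ell-\lambda)\sum_j\Delta_jG\le(\ell-2\rho^2)\sum_j\Delta_jG .
$$
The sum is positive, so $\lambda\ge2\rho^2$. ■

Let $D=\lceil8\rho n\rceil$. For each $b\ne1$, impose the constraint

$$
\sum_ex_eq_e(f)\ge2\rho^2q_0(f)\quad\text{for all }f\text{ supported on }\{J:|J|\le D\}. \tag{9}
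$$

This is a linear matrix inequality in $x$. Let $\mathcal C_\rho$ be the feasible set of (1) with these $n-1$ constraints.

**Theorem 3** *For $(\ln n)/n\le\rho\le1/2$, the set $\mathcal C_\rho$ is a relaxation of size at most $\exp(12\rho n\ln(1/\rho))$. It satisfies $\kappa(\mathcal C_\rho)\ge\rho/4$ and $\operatorname{gap}(\mathcal C_\rho)\le16/\rho$.*

**Proof:** Every tour contains a path from $1$ to $b$ with at least two edges, so it satisfies (9) by Lemma 5. Since $D\le9\rho n$ and $n\le\exp(\rho n)$, the size is at most
$$
n\sum_{j\le D}\binom nj\le n\rho^{-D}(1+\rho)^n\le\exp\big(12\rho n\ln(1/\rho)\big).
$$

Let $x\in\mathcal C_\rho$ and $\emptyset\ne S\subsetneq V$. By complementing, assume $1\notin S$, and choose $b\in S$. Put $f(J)=(-1)^{|J\cap S|}$ for $|J|\le D$, and $f(J)=0$ otherwise. The $\mu$-measure $\eta$ of the sets with $|J|>D$ satisfies
$$\eta\le\binom nD\rho^D\le\exp(-D)\le n^{-8}.$$

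We have $q_0(f)=1-\eta$, and $q_e(f)\le4\rho$ for every $e$. If both $J$ and $J^e$ have at most $D$ elements, then $\epsilon_ef(J^e)=(-1)^{|e\cap S|}f(J)$. So for $e\notin\delta(S)$, only pairs containing exactly one larger set contribute, and $q_e(f)\le\eta$. Since $\sum_ex_e=n$, constraint (9) gives
$$
4\rho\,x(\delta(S))\ge2\rho^2(1-\eta)-n\eta\ge\rho^2 .
$$
The bound on the gap follows from Lemma 1. ■

Theorem 1, together with Theorem 3 for $\rho=16/\alpha$, gives the tradeoff.

**Corollary 1** *For $32\le\alpha\le n/\ln n$, the least size $k$ of a relaxation of the form (1) with gap at most $\alpha$ satisfies*
$$
\frac{n}{4500\,\alpha}-\ln n\ \le\ \ln k\ \le\ \frac{192\,n\ln\alpha}{\alpha}.
$$

## 5 Second-order cones and small semidefinite blocks

In this section we show that the tradeoff disappears when large semidefinite blocks are forbidden.

**Theorem 4** *There is a constant $c_0>0$ such that the following holds for all large $n$. Let $\mathcal C$ be a relaxation of the form (1) whose semidefinite factors have order at most $c_0n$. Its second-order cones may have any dimension. If $\mathcal K$ has fewer than $2^{c_0n}$ factors, then $\mathcal C$ contains a 2-factor that is not a tour. In particular, $\operatorname{gap}(\mathcal C)=\infty$.*

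Chvátal-Gomory cuts preserve integer points. Hence no number of rounds applied to such a relaxation yields all subtour elimination inequalities, whereas one round suffices for (2).

The proof uses layered 2-factors with $q=5$. Barrington [3] observed that every 5-cycle in $S_5$ is a commutator of two 5-cycles. So there are permutations $\alpha,\beta,\gamma$ for which $\pi=[[\alpha,\beta],\gamma]$ is a 5-cycle. For bits $u,v,w$, the ten-letter word $[[\alpha^u,\beta^v],\gamma^w]$ equals $\pi^{uvw}$. The permutation matrix of each letter is affine in one bit.

Let $r=\lfloor n/50\rfloor$ and concatenate $r$ such words. We obtain layered 2-factors $x(u,v,w)$ that depend affinely on $u,v,w\in\{0,1\}^r$. Put $T=\sum_iu_iv_iw_i$, and let $Z$ be the set of triples with $T\equiv0\pmod5$. Then $x(u,v,w)$ is a tour exactly when $(u,v,w)\notin Z$. Densities below refer to the uniform measure on triples.

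**Lemma 6** *The density of $Z$ tends to $1/5$. A polynomial $p(u,v,w)$ of degree at most two that is nonnegative outside $Z$ is negative on a set of density at most $2^{-\Omega(r)}$, uniformly in $p$.*

**Proof:** Choose $u^{(0)},u^{(1)},v^{(0)},v^{(1)},w^{(0)},w^{(1)}$ independently and uniformly. Call $(u^{(i)},v^{(j)},w^{(l)})$ an even or odd *corner* according to the parity of $i+j+l$. For a complex function $h$, let $\|h\|_\square^8$ be the expected product of $h$ over the eight corners, conjugated at the odd ones.

We use the inequality of Babai, Nisan and Szegedy [2], which follows from three applications of Cauchy-Schwarz:

$$
\big|\mathbf E\,h(u,v,w)f_1(v,w)f_2(u,w)f_3(u,v)\big|\le\|h\|_\square\quad\text{if }|f_1|,|f_2|,|f_3|\le1. \tag{10}
$$

Let $\omega$ be a primitive fifth root of unity. For $t=1,\dots,4$, independence of the coordinates gives
$$\|\omega^{tT}\|_\square^8=\big(\tfrac78+\tfrac18\operatorname{Re}\omega^t\big)^r\le(15/16)^r.$$
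The indicator of the complement of $Z$ is $\frac45-\frac15\sum_{t=1}^4\omega^{tT}$. Together with (10), this proves the first claim.

Let $B=\{p<0\}$ have density $\eta$. Every monomial of $p$ omits one of the three blocks of variables. So the sum of $p$ over the even corners equals its sum over the odd corners. Consequently
$$
\mathbf E\Big[\prod_{\text{even corners}}\mathbf 1_B\prod_{\text{odd corners}}(1-\mathbf 1_Z)\Big]=0 .
$$

Replace the four factors $1-\mathbf 1_Z$ by $4/5$, one at a time. At each step, condition on the three vectors not used by the current corner. Every other corner then depends on at most two of the remaining vectors. By (10), the step changes the expectation by at most $(15/16)^{r/8}$. Hence
$$
4(15/16)^{r/8}\ \ge\ (4/5)^4\,\mathbf E\prod_{\text{even corners}}\mathbf 1_B\ \ge\ (4/5)^4\|\mathbf 1_B\|_\square^8\ \ge\ (4/5)^4\eta^8 ,
$$
where the last step is (10) again. ■

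**Lemma 7** *Let $M(u,v,w)$ be an affine symmetric matrix function of order $k\le r/160$ that is positive semidefinite outside $Z$. Then $M\not\succeq0$ on a set of density at most $\exp(-r/32)+2^{-r/16}$.*

**Proof:** Let $I=\{i:u_i=v_i=1\}$ and $t=|I|$. By Hoeffding's inequality, $t\ge r/8$ except with probability at most $\exp(-r/32)$. Fix such $u$ and $v$, and fix the coordinates of $w$ outside $I$. Let $M_i$ be the coefficient of $w_i$ in $M$.

Suppose $\xi^TM(u,v,w)\xi<0$. Then $(u,v,w)\in Z$, and changing any one bit $w_i$, $i\in I$, leaves $Z$. So $\xi^TM_i\xi$ is positive if $w_i=0$ and negative if $w_i=1$. Thus $w$ is determined by the signs of $t$ quadratic forms at $\xi\in\mathbf R^k$.

By Warren's theorem [19], $t\ge k$ quadratic polynomials in $k$ variables have at most $(8et/k)^k$ strict sign patterns. Since $k\le t/20$, this number is at most $(160e)^{t/20}\le2^{t/2}$. The violating choices therefore form a fraction at most $2^{-t/2}\le2^{-r/16}$ of the $2^t$ possibilities. ■

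**Proof of Theorem 4:** A linear or second-order cone constraint is equivalent to at most two polynomial inequalities of degree at most two, and both are valid for tours. For small $c_0$, Lemmas 6 and 7 show that each factor of $\mathcal K$ excludes $x(u,v,w)$ on a set of density $2^{-\Omega(n)}$. After decreasing $c_0$ if necessary, fewer than $2^{c_0n}$ such sets cannot cover $Z$. An uncovered triple in $Z$ gives the required 2-factor. Then $\kappa(\mathcal C)=0$, and the gap is infinite by Lemma 1. ■

## 6 Conclusion

In the edge variables, a single semidefinite constraint of order $n$ excludes all subtours, a task that takes exponentially many linear or second-order cone constraints. However, no small conic system in these variables comes close to the subtour elimination inequalities themselves. At polynomial size, gap $n$ is achievable and gap $\Omega(n/\log n)$ is unavoidable. Every fixed gap $\alpha\ge3/2$ has optimal size $2^{\Theta(n)}$, the upper bound coming from the subtour relaxation. For fixed $0<\beta<1$, gap $n^\beta$ has optimal size $\exp(n^{1-\beta+o(1)})$.

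We have not determined whether the factor $\ln\alpha$ in Corollary 1 is needed. By Example 2, a better lower bound would have to use more than the two-lane family of Section 3. The constant in Theorem 4 is also far from $1$, so it remains open whether the order of (2) can be reduced by a constant factor.
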